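# Conformism with Many Alternatives: Exact Ties Instead of Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the model of Raffaelli and Marsili, in which an infinite population of conformist voters ranks $S$ alternatives. For conformism $\epsilon>2/3$, the model was predicted to reach a transitive consensus at any inverse temperature $\beta$ once $S$ is large. We prove that, for every such $\epsilon$, a consensus with nonvanishing margins requires $\beta$ of order one, uniformly in $S$. It occurs for $\beta\ge3/(3\epsilon-2)$, and for small $\beta$ it occurs at no $S$. The population does order when $\beta S$ is large, but the leading $1/\beta$ alternatives collapse into a bounded number of tiers of exactly tied alternatives. The number of distinct ordered phases is unbounded as $S$ grows. For $\epsilon$ close to one, small $\beta$ and all $S\ge4/\beta$, Condorcet cycles have positive limiting probability. If moreover $\epsilon=1$, the majority is transitive with probability at most $\exp(-\gamma\beta^{-5/3})$, for an absolute constant $\gamma>0$.

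## I. Introduction

Pairwise majority voting can produce a cycle even when every voter has transitive preferences. For a large population of independent, uniformly random voters, three alternatives are ranked transitively with probability about $0.912$ [1]. For $S$ alternatives the probability is $\exp[-\Theta(S^{5/3})]$ [2]. Real voters influence each other, so it is natural to ask whether influence restores a coherent social ranking when the alternatives are many.

Raffaelli and Marsili [3] addressed this question with a random field model whose spins are rankings. It has an inverse temperature $\beta$ and a weight $\epsilon$ for conformism. At $\epsilon=1$ they found that the disordered state loses stability at $\beta=3/(S+1)$. They identified the ferromagnetic phase with consensus, and predicted that for $\epsilon>2/3$ the majority is transitive with probability one for all sufficiently large $S$.

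Simulations of a related dynamical model also show an improvement with $S$ [4]. Koehler and Mossel [5] solved the case $S=3$, $\epsilon=1$ rigorously, and there cycles do disappear throughout the ferromagnetic phase. For general $S$ they located the onset of order within a factor of three, and they raised the problem of understanding large $S$.

In this paper we show that order and consensus separate when $S$ is large. For $\epsilon>2/3$, order appears at $\beta$ of order $1/S$, while consensus needs $\beta$ of order one. In between, the population sorts the alternatives into tiers and remains exactly indifferent within each tier. The heuristic reason is simple. Indifference among $n$ alternatives gains entropy $\log n!$ and costs about $\beta n^2$, which favors $n$ of order $1/\beta$. This estimate does not distinguish exact ties from small, transitively ordered margins, and in an infinite population any nonzero margin decides the vote. Our main task is to prove that the ties are exact at finite $S$.

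We then study the fluctuations inside the top tier. For $\epsilon$ close to one and small $\beta$ they produce cycles at all large $S$, which disproves the prediction of Ref. [3].

Several ideas come from elsewhere. Analyticity is known to force discrete optimizers in information theory [6,7] and in energy minimization [8], and to exclude ordered arcs of fixed points in monotone dynamics [9]. We also use versions of Zykov's cloning argument [10], conditional centering [11] and two-point symmetrization [12].

## II. Conformist voters

A ranking is an antisymmetric $S\times S$ matrix $v$ with $v^{ab}=1$ when $a$ precedes $b$. We write $u\cdot v=\sum_{a<b}u^{ab}v^{ab}$. Voters $i=1,\dots,N$ have independent uniform a priori rankings $\Delta_i$. Given these, they cast rankings $v_i$ with probability proportional to
$$
\exp\Big[\beta(1-\epsilon)\sum_i\Delta_i\cdot v_i+\frac{\beta\epsilon N}{2}M\cdot M\Big],\qquad M=\frac1N\sum_iv_i .
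$$
This is the constrained model of Ref. [3]. Let $P_{\beta,\epsilon}(S)$ be the upper limit, over odd $N\to\infty$, of the probability that $\operatorname{sign}M$ is transitive. Define $CW_{\beta,\epsilon}(S)$ likewise for the event that one alternative beats all others.

For a real antisymmetric matrix $m$ put $w=(1-\epsilon)\Delta+\epsilon m$. Let $\langle\cdot\rangle_m$ average over one ranking $v$ with weights $e^{\beta w\cdot v}$, and let $\mathbb E$ average over a uniform ranking $\Delta$. Define
$$
\Phi(m)=\mathbb E\log\sum_ve^{\beta w\cdot v}-\frac{\beta\epsilon}{2}\,m\cdot m. \tag{1}
$$

Add independent Gaussian noise of variance $1/(\beta\epsilon N)$ to each $M^{ab}$, $a<b$, and call the result $h$. Given the $\Delta_i$, it has density proportional to $e^{N\Phi_N(h)}$, where $\Phi_N$ is (1) with $\mathbb E$ replaced by the empirical average. Given also $h$, the votes are independent with laws $\langle\cdot\rangle_h$. By Laplace's method, $h$ and $M$ concentrate near the global maximizers of $\Phi$.

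We call these maximizers *equilibrium states*. They satisfy
$$
m=\mathbb E\langle v\rangle_m,\qquad \beta\epsilon\mathcal J\le1,\qquad\text{where }\mathcal J=\mathbb E\operatorname{Cov}_m(v). \tag{2}
$$
An equilibrium state is a *consensus* if its off-diagonal entries are nonzero and their signs form a ranking.

Let $\theta_a=(m^{ac})_c$ be row $a$ of $m$. A *tier* is a maximal set of alternatives with identical rows. Two alternatives share a tier exactly when their transposition fixes $m$, and then $m^{ab}=0$. Let $r_a$ be the position of $a$ in $v$, and let $\rho_a=\mathbb E\langle r_a\rangle_m$. We label the alternatives so that $\rho_1\le\dots\le\rho_S$ and tiers are consecutive.

**Theorem 1.** *Let $2/3<\epsilon\le1$. There are constants $C,\gamma>0$ and a finite function $K$, depending only on $\epsilon$, such that the following hold for all $S\ge2$, all $\beta>0$ and every equilibrium state.*

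*(a) If $\beta\ge3/(3\epsilon-2)$, the state is a consensus. Hence $P_{\beta,\epsilon}(S)=1$.*

*(b) If $\beta\le1$, every tier has at most $C/\beta$ members.*

*(c) For every $L$, the alternatives with labels at most $L/\beta$ belong to at most $K(L)$ tiers.*

*(d) Some tier has at least $\min(S,\gamma/\beta)$ members. In particular, for $\beta<\gamma$ there is no consensus at any $S$.*

By (b), the model is ferromagnetic ($m\ne0$) when $C/S<\beta\le1$. At $\beta=L/S\le1$ the number of tiers lies between $L/C$ and $K(L)$. Choosing $L_{i+1}>CK(L_i)$ gives temperatures with strictly increasing numbers of tiers. So the ferromagnetic region contains arbitrarily many phases of different symmetry once $S$ is large.

**Theorem 2.** *There are absolute constants $\epsilon_0<1$ and $\beta_0,\gamma>0$ such that, for all $0<\beta\le\beta_0$ and $S\ge4/\beta$:*

*(a) $P_{\beta,\epsilon}(S)<1$ whenever $\epsilon_0\le\epsilon\le1$;*

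*(b) $P_{\beta,1}(S)\le\exp(-\gamma\beta^{-5/3})$ and $CW_{\beta,1}(S)\le\beta^{\gamma}$.*

## III. Statistical mechanics of one ranking

From now on $m$ is an equilibrium state, $\langle\cdot\rangle=\langle\cdot\rangle_m$, and $\mathbb P$ is the joint law of $(\Delta,v)$. We write $v_{-I}$ for $v$ with the alternatives in $I$ deleted. Positive constants $C,\gamma$ may change from line to line. They never depend on $\beta$, $S$ or $m$, and they are uniform for $\epsilon$ in a fixed compact subset of $(2/3,1]$. In sequences of models, $\epsilon$ may vary within that subset.

For vectors indexed by alternatives, set
$$
|u|_1=\beta\sum_c|u_c|,\qquad (u,u')=\beta\sum_cu_cu'_c,\qquad \|u\|=|u|_1+|u|_\infty .
$$
Then $|u|_2=(u,u)^{1/2}\le\|u\|$.

Let $\tau$ transpose $a$ and $b$. Both $m$ and $\tau m$ solve the first equation of (2), whose right side has partial derivatives bounded by $\beta$. Subtracting the two equations gives
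$$
|\theta_a-\theta_b|_\infty\le2|\theta_a-\theta_b|_1. \tag{3}
$$
If $\beta S<1/2$, all rows are therefore equal and $m=0$.

### A. Moving one alternative

Put $D_a=\sum_{c\ne a}(1-|m^{ac}|)$ and $\kappa=(3\epsilon-2)/2$. Choose signs $s_c=\pm1$ with $s_cm^{ac}=|m^{ac}|$, and let $r_a^0=1+\#\{c\neq a:s_c=-1\}$. Then $\mathbb E\langle|r_a-r_a^0|\rangle\le D_a/2$.

**Lemma 1.** *For every integer $1\le k\le S$,*
$$
\tfrac12\kappa\beta D_a\le\log\coth(\kappa\beta/2)-\log k+\beta(k-1). \tag{4}
$$

*Proof.* Let $H$ denote entropy. By the Gibbs variational principle, the equilibrium law of $v$ given $\Delta$ maximizes
$$
H(v\mid\Delta)+\beta(1-\epsilon)\,\overline{\Delta\cdot v}+\tfrac12\beta\epsilon\,\bar v\cdot\bar v
$$
over all conditional laws, where bars are joint averages. Keep the law of $(\Delta,v_{-a})$ fixed, and subtract $\beta\epsilon(S-1)/2$ from the remaining terms.

Since $\Delta^{ac}$ has mean zero, $\overline{\Delta^{ac}v^{ac}}=\overline{\Delta^{ac}(v^{ac}-s_c)}\le1-|m^{ac}|$. Also $(m^{ac})^2-1\le-(1-|m^{ac}|)$. So at equilibrium the remaining terms total at most $H(r_a)-\kappa\beta D_a$.

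Now place $a$ independently and uniformly in the first $k$ positions instead. Then $\sum_{c\ne a}(1-\bar v^{ac})=k-1$, and the same terms total at least $\log k-\beta(k-1)$.

Finally, comparison with the two-sided geometric law of rate $\kappa\beta$ centered at $r_a^0$ gives $H(r_a)\le\kappa\beta D_a/2+\log\coth(\kappa\beta/2)$. The three bounds prove (4). ∎

*Proof of Theorem 1(a,b).* If $\kappa\beta\ge3/2$, then $k=1$ gives $D_a\le\frac43\log\coth\frac34<\frac23$. Hence $|m^{ac}|>1/3$ for all $c\ne a$. Every average of rankings satisfies $m^{ab}+m^{bc}+m^{ca}\le1$, so the signs contain no cycle.

If $\beta\le1$, then $k=\lceil1/\beta\rceil$ gives $D_a\le C/\beta$. This bound is trivial when $S<1/\beta$. The tier of $a$ has at most $1+D_a$ members. ∎

### B. Localization

We assume henceforth that $\beta$ is small and $\beta S\ge1/2$. For a ranking of some of the alternatives, define
$$
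X_j(\phi)=\beta\sum_{c\text{ in the first }j\text{ positions}}\phi_c .
$$
Suppose we insert an alternative with row $\theta$ and a priori comparisons $\Delta_c\in[-1,1]$. With $w=(1-\epsilon)\Delta+\epsilon\theta$, the Gibbs weight of inserting it after position $j\geq0$ is $e^{\beta\sum_cw_c}e^{-2X_j(w)}$. Put
$$
z=\sum_je^{-2X_j(w)},\qquad p_\theta(j)=e^{-2X_j(w)}/z .
$$

Suppose $\theta$ is real, $\|1-\theta\|\le B$, and the ranking has at least $1/(3\beta)$ members. Then $\beta j/3-B\le X_j(w)\le\beta j+B$. With constants depending on $B$, this gives
$$
\gamma\le\beta z\le C,\qquad \gamma\beta e^{-2\beta j}\le p_\theta(j)\le C\beta e^{-2\beta j/3}. \tag{5}
$$
Deleting or moving one alternative changes each $X_j(w)$ by $O(\beta)$, and changes $z$ by a factor $1+O(\beta)$. We use this repeatedly.

**Lemma 2.** *(i) $|\rho_a-a|\le C/\beta$.*

*(ii) For $i\le R/(10\beta)$, position $i$ holds a label greater than $R/\beta$ with probability at most $C/R$.*

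*(iii) For $L,\eta>0$, the rows $\theta_a$ with $a\le L/\beta$ can be covered by $C(L,\eta)$ balls of $\|\cdot\|$-radius $\eta$.*

Since $|1-\theta_a|_1=\beta(2\rho_a-1)$, part (i) shows that (5) applies to every row with $a\le L/\beta$, with constants depending on $L$.

*Proof.* (i) Let $D=C/\beta\geq1$ bound all the $D_a$. Then $\mathbb E\langle|r_a-\rho_a|\rangle\le D$, so
$$
\mathbb P(c\text{ precedes }a)\le\frac{2D}{\rho_c-\rho_a}\qquad\text{if }\rho_c>\rho_a. \tag{6}
$$
Thus the sign of $m^{ac}$ agrees with the labels whenever $|\rho_c-\rho_a|>4D$. Every other $c$ lies within $6D$ of position $\rho_a$ with probability at least $1/2$, so there are at most $2(12D+1)$ of them. Hence $|r_a^0-a|\le CD$, and (i) follows.

(ii) We may take $R$ large. Let $k$ run over $2^t\lfloor R/(2\beta)\rfloor$, $t\ge0$, with $2k<S$. Then $i\le k/4$. Call $v$ *$k$-good* if at most $k/40$ of its first $k$ positions hold labels above $k$. Otherwise $\sum_{a\le k}(r_a-a)\ge(k/40)^2$. This sum is nonnegative, so by (i) and Markov's inequality $v$ fails to be $k$-good with probability at most $C/(\beta k)$.

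For $a\le k$ and $2k<c\le4k$, Eq. (6) gives $w^{ca}\le1-2\epsilon+C/(\beta k)\le-1/4$. Suppose $v$ is $k$-good and $r_c=i$. Moving $c$ to any position in $(k/2,k]$ multiplies the weight by at least
$$
\exp\Big(2\beta\Big[\frac14\Big(\frac k4-\frac k{40}\Big)-\frac k{40}\Big]\Big)=e^{\beta k/16}.
$$
The resulting rankings are all distinct, so $\mathbb P(k\text{-good},\,r_c=i)\le(2/k)e^{-\beta k/16}$. Summing over $c$ and $k$ bounds the required probability by $\sum_k[C/(\beta k)+4e^{-\beta k/16}]\le C/R$.

(iii) Use (ii) for positions up to $\sqrt R/\beta$, and (5) for later positions. For large $R$ and $a\le L/\beta$ this gives
$$
\beta\sum_{c>R/\beta}(1-m^{ac})\le C(L)/\sqrt R. \tag{7}
$$
By (3) and (7), it suffices to bound the size of a family of rows that is $\eta$-separated in $|\cdot|_1$ on the first $R/\beta$ coordinates, for fixed $R$ and $\eta$.

Sample $t$ independent rankings from $\mathbb P$ and restrict them to these coordinates. Each empirical row has expected error at most $R/\sqrt t$. For $t=t(R,\eta)$, some sample therefore approximates half of the family within $\eta/4$. Two alternatives whose positions differ by less than $\eta/(4\beta)$ in all $t$ restricted rankings have empirical rows at distance less than $\eta/2$. So the family has at most $2(4R/\eta+1)^t$ members. ∎

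### C. Self-averaging

For general weights, the top of a random ranking need not have a deterministic macroscopic composition. The next lemma shows that at an equilibrium state it does, given $\Delta$.

**Lemma 3.** *For fixed $L$, along any sequence with $\beta\to0$ and $\beta S\ge1/2$,*
$$
\mathbb E\max_{j\le\min(S,L/\beta)}\ \sup_{|\phi|_\infty\le1}\big\langle|X_j(\phi)-\langle X_j(\phi)\rangle|\big\rangle\to0 .
$$

*Proof.* Fix $R\ge10(L+1)$ and let $n=\min(S,\lfloor R/\beta\rfloor)$. Terms $O(\cdot)$ and $o(1)$ may depend on $R$, but the constant in $C/R$ does not. Write $\Delta^{ac}=\operatorname{sign}(Y_a-Y_c)$ with independent uniform $Y_a\in[0,1]$. Let $z(\theta,y)$ be the insertion sum for the full ranking $v$, with $\Delta_c=\operatorname{sign}(y-Y_c)$. Put $z_a=z(\theta_a,Y_a)$.

*Step 1: cloning.* For distinct $a,b\le n$, form $m'$ from $m$ by setting $m'^{ac}=m^{bc}$ for all $c\ne a$. When computing $\Phi(m')$, replace $Y_a$ by an independent uniform $y$. Summing first over the position of $a$ gives
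$$
\Phi(m')-\Phi(m)=\mathbb E\int_0^1\log\Big\langle\frac{z(\theta_b,y)}{z_a}\Big\rangle dy+\frac\epsilon2\big(|1-\theta_a|_2^2-|1-\theta_b|_2^2\big)+O(\beta).
$$
The left side is nonpositive, and the middle term on the right is antisymmetric in $a,b$. Hence
$$
\frac1{n^2}\sum_{a,b\le n}\mathbb E\int_0^1\log\big\langle z(\theta_b,y)/z_a\big\rangle\,dy\le O(\beta). \tag{8}
$$

We claim that $y$ can be replaced by $Y_b$ at cost $o(1)$. For fixed $Y$, the function $\log\langle z(\theta,y)/z_a\rangle$ is 2-Lipschitz in $\theta$ for $|\cdot|_1$. It also has bounded variation in $y$. Indeed, when $y$ crosses $Y_c$, Eq. (5) shows that $z(\theta,y)/z_a$ changes by $O(\beta e^{-2\beta r_c/3})$, and these changes have bounded sum.

By Lemma 2(iii), split the indices $b$ into boundedly many deterministic classes whose rows have diameter at most $\eta$. Koksma's inequality [13] bounds the difference between the sample mean and the integral of any function by its variation times the discrepancy of the sample. A class of size $q$ has expected discrepancy $O(q^{-1/2})$. The total cost is thus $O(\eta)+o(1)$ for every $\eta$, which proves the claim.

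Let $v'$ be an independent copy of $v$ given $\Delta$, and put $\chi_a=\log[z_a(v)/z_a(v')]$. These variables are bounded, and
$$
\log\langle z_b/z_a\rangle+\log\langle z_a/z_b\rangle=\log\langle\cosh(\chi_a-\chi_b)\rangle .
$$
With $\chi=n^{-1}\sum_{a\le n}\chi_a$, Eq. (8) and the claim therefore imply
$$
\frac1n\sum_{a\le n}\mathbb E\langle|\chi_a-\chi|\rangle\to0. \tag{9}
$$

*Step 2: an evolution equation.* For $c\le n$ let $\xi_c=\mathbf 1\{r_c\le j\}-\mathbb P(r_c\le j\mid\Delta,v_{-c})$. It has conditional mean zero given $(\Delta,v_{-c})$. For $d\ne c$, the variable $\xi_d$ differs from a function of $(\Delta,v_{-c})$ by at most $\mathbf 1\{r_d=j+1\}+O(\beta)$. By (5), $\langle\xi_c\xi_d\rangle=O(\beta)$.

It follows that $\langle(\beta\sum_{c\le n}\phi_c\xi_c)^2\rangle=O(\beta)$, uniformly in $j$, $\phi$ and $\Delta$. Writing $w_c$ for row $c$ of $w$, we obtain
$$
X_j(\phi)=\beta\sum_{i<j}\sum_{c\le n}\frac{\phi_c}{z_c}\,e^{-2X_i(w_c)}+\mathrm{err}_j(\phi). \tag{10}
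$$
Lemma 2(ii) controls the labels above $n$, so
$$
\mathbb E\max_{i\le j}\sup_\phi\langle|\mathrm{err}_i(\phi)|\rangle\le C\beta j/R+o(1).
$$

*Step 3: the initial condition.* Let $Q=\sum_{c\le n}1/z_c$. Taking $\phi=1$ and $j=\lfloor1/(R\beta)\rfloor$ in (10) gives $\mathbb E\langle|Q-1|\rangle\le C/R+o(1)$.

By (9), $\sum_{c\le n}|1/z_c(v')-e^\chi/z_c(v)|$ tends to zero in mean. Thus $|e^\chi-1|Q(v)=|Q(v')-Q(v)|+o(1)$ in mean. With $q_c=\langle1/z_c\rangle$, we conclude that
$$
\mathbb E\Big\langle\sum_{c\le n}|1/z_c-q_c|\Big\rangle\le C/R+o(1).
$$
Moreover $q_c=(1+O(\beta))\,\mathbb P(r_c=1\mid\Delta)$, so eventually $\sum_cq_c\le2$.

*Step 4: propagation.* Let $V_j=\sup_\phi\langle|X_j(\phi;v)-X_j(\phi;v')|\rangle$. The supremum is taken at fixed $\Delta$, so it includes $\phi=w_c$. Replace $1/z_c$ by $q_c$ in (10) and subtract the equations for $v$ and $v'$. This yields
$$
V_j\le\mathrm{err}+4e^{2L}\beta\sum_{i<j}V_i,\qquad \mathbb E\,\mathrm{err}\le C(L)/R+o(1).
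$$
Gronwall's inequality gives $\mathbb E\max_jV_j\le C(L)/R+o(1)$. Now let $R\to\infty$. ∎

## IV. Exact ties

We show that nearby rows asymptotically solve one scalar analytic equation, whose zeros have bounded order. Permutation symmetry then turns this asymptotic statement into exact equalities.

### A. A test alternative

Let $I$ be a set of at most $\beta^{-1/2}$ alternatives, and let $a\in I$. Vectors are now indexed by the alternatives outside $I$. Draw $(\Delta,v_{-I})$ from $\mathbb P$, and insert a test alternative with row $\theta$ and comparisons $\Delta_c=\Delta^{ac}$. If $t_c$ is the position of $c$ in $v_{-I}$, the mean row of the test alternative is
$$
T_a(\theta)_c=1-2\,\mathbb E\Big\langle\sum_{j\ge t_c}p_\theta(j)\Big\rangle .
$$

Write $T=T_a$, and let $\theta$ be real with $\|1-\theta\|\le B$. Then $|T(\theta)|_\infty\le1$. A complex perturbation of norm at most $1/4$ multiplies each insertion weight by $e^\omega$ with $|\omega|\le1/2$, and such a factor has real part above $1/2$. By (5), $T$ is holomorphic on this complex ball and $\|1-T\|\le C$ there.

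The derivative $A=T'(\theta)$ is given by
$$
(Au)_c=4\epsilon\,\mathbb E\big\langle\operatorname{Cov}_{p_\theta}(\mathbf 1\{j\ge t_c\},X_j(u))\big\rangle,
$$
$$
(u,Au)=4\epsilon\,\mathbb E\big\langle\operatorname{Var}_{p_\theta}X_j(u)\big\rangle. \tag{11}
$$
It is symmetric and positive semidefinite. Its entries are nonnegative because the events $\{j\ge t_c\}$ are nested. Let $\lambda(\theta)$ be its largest eigenvalue. From $|X_j(u)|\le\sqrt{\beta j}\,|u|_2$ and (5),
$$
\|Au\|\le C|u|_2. \tag{12}
$$

Let $\mathbf e$ be a positive constant on the first $\lceil1/(4\beta)\rceil$ labels outside $I$ and zero elsewhere, with $|\mathbf e|_2=1$. We claim that, coordinatewise,
$$
Au\ge\big[\gamma(u,Au)^2-C\sqrt\beta\,\big]\mathbf e\qquad\text{if }u\ge0,\ |u|_2\le1. \tag{13}
$$

To prove this, let $\sigma$ be the mean absolute deviation of $X_j(u)$ from its mean under $p_\theta$. Third moments are bounded, so Cauchy–Schwarz gives $\mathbb E\langle\sigma\rangle\ge\gamma(u,Au)^2$. Let $p$ be the $p_\theta$-probability of $j\ge t_c$. Since $X_j(u)$ is nondecreasing, centering it at $X_{t_c}(u)$ shows that the covariance in $(Au)_c$ is at least $\min(p,1-p)\,\sigma/2$.

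Take $c$ in the support of $\mathbf e$. Given $(\Delta,v_{-c})$, Eq. (5) puts $r_c$ in $[1/(8\beta),1/(4\beta)]$ with probability at least $\gamma$. On that event $\min(p,1-p)\ge\gamma$. Moving $c$ changes $\sigma$ by only $O(\sqrt\beta)$, because $\beta|u|_\infty\le\sqrt\beta$. This proves (13).

Let $\Pi$ be the orthogonal projection onto $\mathbf e^\perp$.

**Lemma 4.** *For every $B$ there are $\delta>0$ and an integer $k_0$ with the following property. Consider a sequence with $\beta\to0$ and real vectors $\theta^0$ such that*
$$
\|1-\theta^0\|\le B+o(1),\qquad\|T(\theta^0)-\theta^0\|\to0,\qquad\lambda(\theta^0)\le1+o(1). \tag{14}
$$
*Then eventually $\Pi(1-A)$ has a $\|\cdot\|$-bounded inverse on $\mathbf e^\perp$, and the equations*
$$
T(\theta(s))-\theta(s)=g(s)\mathbf e,\qquad(\mathbf e,\theta(s)-\theta^0)=s
$$
*have a locally unique holomorphic solution for $|s|<\delta$, with $g$ bounded. Every subsequential limit of $g$ has a zero of order at most $k_0$ at $s=0$.*

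*Proof.* We begin with a Perron–Frobenius observation. Suppose $\lambda\le1+o(1)$, $|u|_2$ is bounded, and $(u,(1-A)u)\le o(1)$. The same inequality holds for $|u|$. Hence both vectors are asymptotically fixed by $A$ in $|\cdot|_2$, and so are the positive and negative parts $u_\pm$. By (13), along a subsequence each part either tends to zero or satisfies $Au_\pm\ge\gamma\mathbf e$. The two parts are orthogonal, so the second possibility cannot hold for both.

In particular, such unit vectors cannot be orthogonal to $\mathbf e$. This applies to every sequence satisfying (14), so there is $\gamma=\gamma(B)$ such that eventually
$$
(u,Au)\le(1-\gamma)|u|_2^2\qquad\text{for }u\perp\mathbf e. \tag{15}
$$
Thus the inverse of $\Pi(1-A)$ is bounded in $|\cdot|_2$. By (12) it is bounded in $\|\cdot\|$. Cauchy's estimates bound the second derivative of $T$, so the implicit function theorem gives $\theta(s)$ and $g(s)$ on a disc of uniform radius $\delta$. Shrink $\delta$ so that (15) holds with $\gamma/2$ at $\theta(s)$ for real $s$. Note that $g(0)\to0$.

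Suppose $g\to0$ throughout the disc, and fix $s\in[0,\delta/2]$. The tangent $\zeta=\theta'(s)$ is bounded and satisfies
$$
(\mathbf e,\zeta)=1,\qquad A\zeta-\zeta=g'(s)\mathbf e\to0,
$$
with $A$ now evaluated at $\theta(s)$. Every vector is a multiple of $\zeta$ plus a vector in $\mathbf e^\perp$, so (15) gives $\lambda(\theta(s))\le1+o(1)$. The opening observation then gives $|\zeta_-|_2\to0$. Since $\zeta_-\le A\zeta_-+|g'|\mathbf e$, Eq. (12) gives $\|\zeta_-\|\to0$.

Integrating in $s$ and using $T\le1$, we get $\theta^0\le\theta(\delta/2)\le1$, up to errors that vanish in norm. Therefore $\theta(\delta/2)$ satisfies (14) with the same $B$. By local uniqueness, its reduced function equals $g(\delta/2+s)$ near $s=0$. By Vitali's theorem, that function tends to zero on its whole disc of radius $\delta$.

We can therefore repeat the step any fixed number of times. Each step increases $(\mathbf e,\theta)$ by $\delta/2$. This is impossible, because $|(\mathbf e,T(\theta))|\le1$.

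Hence no limit of $g$ vanishes identically. If limits could have zeros of arbitrarily high order, the uniform bound on $g$ would give a diagonal sequence with limit zero. This proves the existence of $k_0$. ∎

### B. Several alternatives

Now let $I$ have fixed size, with all labels at most $L/\beta$. Treat the entries of $m$ that involve $I$ as variables
$$
x=\big((x_a)_{a\in I},\,x_I\big).
$$
Here $x_a$ is row $a$ outside $I$, and $x_I$ is the $I\times I$ block. We use the norm $\max(\max_a\|x_a\|,|x_I|_\infty)$. All other entries keep their equilibrium values.

Let $F(x)$ consist of the corresponding entries of $\mathbb E\langle v\rangle_{m(x)}$. The map $F$ commutes exactly with permutations of $I$. The equilibrium value $x^*$ is a fixed point.

**Lemma 5.** *On a complex ball of fixed radius around $x^*$, the map $F-x^*$ is holomorphic and uniformly bounded. For real $x$ in that ball, uniformly as $\beta\to0$,*
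$$
\|F_a(x)-T_a(x_a)\|\to0. \tag{16}
$$

*Proof.* Up to a factor independent of $v$, replacing $x^*$ by $x$ multiplies the weight of $v$ by $e^\omega$ with $|\omega|\le C(|I|)\|x-x^*\|$. The first claim follows as it did for $T$.

For real $x$, insert the members of $I$ one at a time. The law of $v_{-I}$ given $\Delta$ has density proportional to
$$
(1+O(\beta))\prod_{b\in I}z(x_b,Y_b)/z(x_b^*,Y_b)
$$
with respect to its equilibrium law, where the insertion sums are computed on $v_{-I}$. By (5) and Lemma 3, each $\beta z$ is bounded above and below and is asymptotically constant given $\Delta$. So the total variation distance between the two laws tends to zero in mean.

Given $(\Delta,v_{-I})$, the slot of $a$ has law $(1+O(\beta))p_{x_a}$. Its conditional mean row is at bounded $\|\cdot\|$-distance from $1$, by (5). This proves (16). ∎

Second derivatives are bounded on a smaller ball, so (16) can be differentiated there. Also $\partial F_I/\partial x_I=O(\beta)$. In operator norm, therefore,
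$$
F'(x)=\begin{pmatrix}\operatorname{diag}_aT_a'(x_a)&0\\O(1)&0\end{pmatrix}+o(1). \tag{17}
$$
At $x^*$, the block $\partial F_a/\partial x_a$ is a compression of $\beta\epsilon\mathcal J\le1$. Its difference from $T_a'(x_a^*)$ is symmetric and has spectral radius $o(1)$. Thus $x_a^*$ satisfies (14) for $T_a$, with $B=B(L)$ independent of $|I|$.

### C. Counting tiers

*Proof of Theorem 1(c,d).* Suppose the number of distinct rows with labels at most $L/\beta$ tends to infinity along some sequence. Then $\beta\to0$, and $\beta S\ge1/2$ by (3). Take $k_0$ from Lemma 4 for $B(L)$. By Lemma 2(iii), we can choose sets $I$ of $k_0+1$ alternatives whose rows are pairwise distinct and have mutual distances tending to zero.

Fix $a_0\in I$, and put $T=T_{a_0}$ and $\theta^0=x_{a_0}^*$. Let $x^0$ be the symmetric point with all rows equal to $\theta^0$ and with $x_I=0$. Then $\|x^*-x^0\|\to0$. By (16) and permutation symmetry, $F_a(x)=T(x_a)+o(1)$ for all $a\in I$ and real $x$ near $x^0$.

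Write $x_a=\theta^0+s_a\mathbf e+u_a$ with $u_a\perp\mathbf e$. By (17) and Lemma 4, the equations
$$
\Pi(F_a(x)-x_a)=0\quad(a\in I),\qquad F_I(x)=x_I
$$
determine the $u_a$ and $x_I$ uniquely in a fixed ball. They are holomorphic functions of $s=(s_a)$ in a fixed polydisc. By uniqueness, this solution commutes with permutations of $I$, and so does the bounded holomorphic map
$$
G_a(s)=(\mathbf e,F_a(x)-x_a).
$$

Pass to a subsequence on which $g\to g_\infty$, and let $k\le k_0$ be the order of its zero at the origin. For real $s$, each $x_a$ solves the projected equation of Lemma 4 up to $o(1)$. Hence $G_a(s)\to g_\infty(s_a)$. Vitali's theorem extends this convergence to complex $s$.

The equilibrium state corresponds to a point $s^*\to0$ with $G(s^*)=0$. Its coordinates are distinct. Indeed, $s_a^*=s_b^*$ would make $x^*$ invariant under the transposition of $a$ and $b$, so that $\theta_a=\theta_b$.

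Choose $I'\subseteq I$ with $k+1$ members, and form
$$
\Psi(s)=\sum_{a\in I'}\frac{G_a(s)}{\prod_{b\in I'\setminus\{a\}}(s_a-s_b)} .
$$
Its product with the Vandermonde determinant of $(s_a)_{a\in I'}$ is holomorphic and antisymmetric in these variables. That product is therefore divisible by the determinant, and $\Psi$ is holomorphic.

On a torus with distinct radii, $\Psi$ converges uniformly to the $k$th divided difference of $g_\infty$. By Cauchy's formula it also converges uniformly near the origin. Thus
$$
0=\Psi(s^*)\to g_\infty^{(k)}(0)/k!\ne0 .
$$
This contradiction proves (c), uniformly on compact ranges of $\epsilon$.

For (d), if $\beta S<1/2$ there is a single tier. Otherwise, apply (c) to the first $\lfloor1/(2\beta)\rfloor$ labels. The case $\beta>1/2$ is trivial. ∎

## V. $P(S)$ in the ferromagnetic phase

Within a tier, the vote is decided by fluctuations. If the tier is on the point of splitting, critical fluctuations can favor a transitive outcome, as happens near the transition for $S=3$ [5]. We therefore need a large tier that is strictly stable.

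### A. The top tier

**Lemma 6.** *There are $\epsilon_0<1$ and $\beta_0,\gamma>0$ such that the following holds for $\epsilon\ge\epsilon_0$, $\beta\le\beta_0$ and $\beta S\ge4$. In every equilibrium state, the alternatives minimizing $\rho_a$ form a single tier $I_0$, with $|I_0|\ge\gamma/\beta$. Moreover $\beta\epsilon\mathcal J\le1-\gamma$ on the orthogonal complement $\mathcal V$ of the matrices invariant under permutations of $I_0$.*

*Proof.* It suffices to show that any sequence with $\epsilon\to1$, $\beta\to0$ and $\beta S\to\ell\in[4,\infty]$ has a subsequence on which the conclusions hold for some $\gamma>0$.

*Step 1: the limit problem.* Number the tiers $k=1,2,\dots$ in label order. By Theorem 1(b), tier $k$ has labels at most $Ck/\beta$. Pass to a subsequence on which:

- $\beta$ times the size of tier $k$ tends to $\nu_k\ge0$;
- the margin between tiers $k$ and $l$ tends to $m_{kl}$;
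- the random functions $X_{\lfloor t/\beta\rfloor}(\mathbf 1_{\text{tier }k})$ converge jointly in law, locally uniformly, to Lipschitz functions $f_k(t)$ on $[0,\ell)$.

In this proof $\mathbb E$ also denotes the average over the $f_k$. Theorem 1(c) and Lemma 2(ii) give $\sum_kf_k(t)=t$. Equations (5) and (10) give
$$
f_k'=\nu_kp_k,\qquad p_k(t)\propto\exp\Big[-2\sum_lm_{kl}f_l(t)\Big], \tag{18}
$$
where $p_k$ is a probability density on $[0,\ell)$.

Call tier $l$ *heavy* if $\nu_l>0$, and let $m_k$ be the row $(m_{kl})_l$ restricted to heavy $l$. For bounded rows $\theta$ with $\sum_l\nu_l|1-\theta_l|<\infty$, define
$$
\Phi_\infty(\theta)=\mathbb E\log\int_0^\ell e^{-2\sum_l\theta_lf_l(t)}dt-\frac12\sum_l\nu_l(1-\theta_l)^2 .
$$
Every $m_k$ maximizes $\Phi_\infty$. To see this, change the row of one member of tier $k$ by constants on finitely many tiers. This cannot increase $\Phi$. Bound the resulting term $\log\langle z'/z\rangle$ below by $\langle\log z'-\log z\rangle$, and pass to the limit. General changes follow by continuity.

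*Step 2: the rows are ordered.* For a bounded, $\nu$-summable, nonzero $d\ge0$, put $\Lambda_d(t)=2\sum_ld_lf_l(t)$. It is strictly increasing by (18). If two such directions $d,d'$ have disjoint supports, the mixed second derivative of $\Phi_\infty$ is $\mathbb E\operatorname{Cov}(\Lambda_d,\Lambda_{d'})>0$.

Two incomparable maximizers would therefore have a smaller total value than their coordinatewise maximum and minimum, which is impossible. By (7), $\sum_l\nu_l(1-m_{kl})$ is the limit of $2\beta\rho_a$ for $a$ in tier $k$. Hence $m_1\ge m_2\ge\cdots$, with equality whenever these limits agree.

*Step 3: skewness.* Let $k_*$ be the first heavy tier. By (18), $p_l/p_{k_*}$ is nondecreasing for every heavy $l$. For $d$ as above, let $\psi(s)=\Phi_\infty(m_{k_*}+sd)$. Then $-\psi'''(s)$ is the expected third central moment of $\Lambda_d$ under the law proportional to $p_{k_*}e^{-s\Lambda_d}$. Under this law, the density of $\Lambda_d$ is proportional to
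$$
\frac{e^{-s\Lambda_d}}{\sum_ld_l\nu_l\,p_l/p_{k_*}}, \tag{19}
$$
which is nonincreasing for $s\ge0$.

A variable with a nonincreasing density on $(0,\infty)$ can be written as $UW$, with $U$ uniform on $[0,1]$ and $W>0$ independent (Khinchine's representation). Its third central moment is $\frac14E[W(W-EW)^2]$. This is positive unless the variable is uniform.

Thus $\psi'''(s)<0$ for $s>0$. Since $\psi'(0)=0$ and $\psi''(0)\le0$, we get $\psi(1)<\psi(0)$. So no other maximizer lies above $m_{k_*}$, and $m_1=m_{k_*}$.

*Step 4: strict stability.* Take $I=\{a,b\}$ with $a$ in tier 1 and $b\ne a$ in any fixed tier. We claim that $\limsup\lambda(x_a^*)<1$.

Otherwise $\lambda\to1$ along a subsequence. Take a nonnegative top eigenvector $u$ of $A=T_a'(x_a^*)$ with $|u|_2=1$. By averaging over permutations, we may take it constant on each tier outside $I$. By (12) it is bounded in $\|\cdot\|$, so along a further subsequence its values converge to a bounded, $\nu$-summable $d\ge0$. Fatou's lemma gives $\sum_l\nu_ld_l^2\le1$. Equations (5) and (11), with Lemma 2(ii), give $\mathbb E\operatorname{Var}_{p_{k_*}}\Lambda_d=1$.

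Hence $\psi''(0)\ge0$, and $d$ is a null vector of the negative semidefinite Hessian of $\Phi_\infty$. In particular $\nu_ld_l=2\,\mathbb E\operatorname{Cov}(f_l,\Lambda_d)>0$ for every heavy $l$. Since $\psi$ has a two-sided maximum at zero, also $\psi'''(0)=0$. So (19) is almost surely constant at $s=0$, which forces all heavy $p_l$ to coincide.

As $\sum_l\nu_lp_l=1$, their common density is constant. Therefore $\ell<\infty$ and $\sum_l\nu_l=\ell$. The second derivative of $\Phi_\infty$ in the direction $d=1$ is then $\ell^2/3-\ell>0$. This contradicts maximality and proves the claim.

*Step 5: return to finite $S$.* Suppose the tier $k$ of $b$ has $m_k=m_1$. Then $\|\theta_a-\theta_b\|\to0$ by (3) and (7), so both diagonal blocks in (17) are asymptotic to $A$. By Step 4 and (12), there is $\gamma>0$ such that $\mu-F'(x^*)$ has a uniformly bounded inverse for all real $\mu\ge1-\gamma$.

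With $\mu=1$, this shows that $F$ has only one fixed point in a fixed ball around $x^*$. That ball eventually contains the image of $x^*$ under the transposition of $a$ and $b$. So $\theta_a=\theta_b$. It follows that $k_*=1$ and that tier 2 has strictly larger $\rho$. This proves the assertions about $I_0$.

Finally, let $u\in\mathcal V$ be an eigenvector of $\beta\epsilon\mathcal J$ with eigenvalue $\mu$. Some transposition $\tau=(ab)$ in $I_0$ has $u-\tau u\ne0$. This difference is an eigenvector supported on the entries involving $a$ or $b$, hence an eigenvector of $F'(x^*)$. Therefore $\mu<1-\gamma$. ∎

For the Condorcet winner we also need to compare the top tier with the others.

**Lemma 7.** *For $\epsilon=1$ and any $\beta,S$, the rows of an equilibrium state are totally ordered coordinatewise. Moreover $m^{ab}>0$ whenever $a$ is in an earlier tier than $b$.*

*Proof.* Put $d_c=m^{ac}-m^{bc}$ for $c\ne a,b$. Pairing each ranking with the one in which $a$ and $b$ are exchanged gives
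$$
\sum_ve^{\beta m\cdot v}=\sum_v\omega(v)\cosh\Big[\beta\Big(m^{ab}+\sum_{c\text{ between }a,b}d_c\Big)\Big].
$$
The weights $\omega(v)>0$ depend on rows $a$ and $b$ only through the sums $m^{ac}+m^{bc}$. Keep these sums fixed, and replace $m^{ab}$ and each $d_c$ by its absolute value. This preserves $m\cdot m$, and it strictly increases the partition function if two of these numbers have opposite signs. So they share a sign, and the rows are comparable.

The expression for $\langle v^{ab}\rangle$ has $\sinh$ in place of $\cosh$ in its numerator. It is positive when $\theta_a\ge\theta_b$ and $\theta_a\ne\theta_b$. ∎

### B. Fluctuations of the majority

*Proof of Theorem 2.* Fix $\beta,\epsilon,S$ as in Lemma 6. Near an equilibrium state with top tier $I_0$, write $h=h_0+h_1$, where $h_0$ is invariant under permutations of $I_0$ and $h_1\in\mathcal V$. By Lemma 6, $\Phi$ is strongly concave in $h_1$. By symmetry, its $h_1$-gradient vanishes at $h_1=0$. Hence nearby equilibrium states are also invariant and have the same top tier.

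The equilibrium set thus splits into finitely many disjoint compact pieces, according to the top tier. Enclose them in disjoint product neighborhoods in $(h_0,h_1)$ on which this concavity holds. The field $h$ of Section II lies in their union with probability tending to one.

(a) The empirical law of the $\Delta_i$ is within $O(N^{-1/2})$ of uniform, in probability. Hence $\Phi_N$ is strongly concave in $h_1$ with probability tending to one, and its $h_1$-gradient at $h_1=0$ is $O(N^{-1/2})$, uniformly in $h_0$. So $\sqrt N h_1$ is tight.

Choose three members of $I_0$. Given $h$ and the $\Delta_i$, their three margins $\sqrt N M^{ab}$ are normalized sums of independent bounded variables. The conditional means are tight, because $\mathbb E\langle v^{ab}\rangle_{h_0}=0$. The conditional covariance is bounded below, because every ranking has probability bounded below. By the central limit theorem, the probability of a cycle stays bounded away from zero as $N\to\infty$.

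(b) Let $\epsilon=1$, and condition on the neighborhood and on $h_0$. Put $\Gamma=\operatorname{Cov}_{h_0}(v)$, so that $\beta\Gamma\le1-\gamma/2$ on $\mathcal V$. Uniformly in $h_0$, Laplace's method makes $\sqrt Nh_1$ asymptotically Gaussian with covariance $[\beta(1-\beta\Gamma)]^{-1}$. The $\mathcal V$-component of $\sqrt NM$ is then asymptotically centered Gaussian, with covariance
$$
\Gamma+\beta\Gamma^2(1-\beta\Gamma)^{-1}=\Gamma(1-\beta\Gamma)^{-1}.
$$
This lies between $\Gamma$ and $C\Gamma$.

Let $n=|I_0|\ge\gamma/\beta$. The matrices supported on $I_0\times I_0$ belong to $\mathcal V$. Under permutations of $I_0$ they split into two inequivalent irreducible spaces: the differences $g_a-g_b$, and their orthogonal complement. Under $\langle\cdot\rangle_{h_0}$ the ranking of $I_0$ is uniform, so its covariance has eigenvalues $(n+1)/3$ and $1/3$ on these spaces [3].

The limiting covariance of the block is permutation invariant, and its two eigenvalues are within a factor $C$ of these. For large $n$, up to a positive factor, the limiting margins therefore have the form
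$$
\sigma(g_a-g_b)+\xi^{ab},\qquad 1/C\le\sigma\le C,
$$
where the $g_a$ and the $\xi^{ab}=-\xi^{ba}$, $a<b$, are independent standard Gaussians.

The remaining estimate has the same form as for independent voters [2]. The probability that at least half of the $|g_a|$ exceed $n^{1/3}$ is at most $4^ne^{-n^{5/3}/4}$. Otherwise, at least $\gamma n^{5/3}$ pairs satisfy $|g_a-g_b|\le1$. Given $g$, these pairs agree with a prescribed ranking independently, each with probability at most $1-\gamma$. So the probability of transitivity is at most
$$
4^ne^{-n^{5/3}/4}+n!\,e^{-\gamma n^{5/3}}.
$$
For small $\beta_0$, this proves the first bound.

By Lemma 7, the probability of a Condorcet winner outside $I_0$ tends to zero. A given $a\in I_0$ can win only if $\sigma g_a$ exceeds all of the $n-1$ variables $\sigma g_b-\xi^{ab}$. These are independent centered Gaussians of variance $1+\sigma^2$. Put $t^2=(2\sigma^2+1)\log n$. Their maximum is below $t$ with probability at most $e^{-n^\gamma}$, while $\sigma g_a>t$ has probability at most $n^{-1-1/(2\sigma^2)}$. Summing over $a$ proves the second bound. ∎

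## VI. Conclusions

For $\epsilon>2/3$, adding alternatives makes a conformist population easier to order, but the inverse temperature needed for consensus stays between two positive constants. Between the two scales lie arbitrarily many phases, in which voters agree on a division into tiers and remain exactly divided within each. Under pure conformism at small $\beta$ and $S\ge4/\beta$, the top tier has of order $1/\beta$ members, and with high probability none of them beats all the others.

Our constants come mostly from compactness arguments and are not explicit. For $2/3<\epsilon<\epsilon_0$ we have proved exact ties, but not the strict stability needed to conclude that $P_{\beta,\epsilon}(S)<1$. It also remains open whether ties persist in the middle of a very long ranking. The answer bears on whether $P_{\beta,\epsilon}(S)$ tends to zero as $S\to\infty$ at fixed small $\beta$.

## References

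[1] G.-Th. Guilbaud, Économie Appliquée **5**, 501 (1952).

[2] E. Mossel, *Gaussian bounds for noise correlation of functions*, Geom. Funct. Anal. **19**, 1713 (2010); arXiv:math/0703683, Proposition 1.6.

[3] G. Raffaelli and M. Marsili, *A statistical mechanics model for the emergence of consensus*, Phys. Rev. E **72**, 016114 (2005); arXiv:cond-mat/0403030.

[4] G. L. Columbu, A. De Martino and A. Giansanti, *Nature and statistics of majority rankings in a dynamical model of preference aggregation*, Physica A **387**, 1338 (2008); arXiv:0709.3018.

[5] F. Koehler and E. Mossel, *A phase transition in Arrow's theorem*, arXiv:2004.12580.

[6] J. G. Smith, Information and Control **18**, 203 (1971).

[7] K. Rose, IEEE Trans. Inform. Theory **40**, 1939 (1994).

[8] D. Bilyk, A. Glazyrin, R. Matzke, J. Park and O. Vlasiuk, *Energy on spheres and discreteness of minimizing measures*, arXiv:1908.10354.

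[9] J.-F. Jiang and S.-X. Yu, J. Math. Anal. Appl. **202**, 349 (1996).

[10] A. A. Zykov, Mat. Sbornik **24**, 163 (1949).

[11] S. Chatterjee, Probab. Theory Related Fields **138**, 305 (2007).

[12] A. Baernstein II and B. A. Taylor, Duke Math. J. **43**, 245 (1976).

[13] L. Kuipers and H. Niederreiter, *Uniform Distribution of Sequences* (Wiley, New York, 1974), Chapter 2, Theorem 5.1.
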